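# Online Edge-Cloud Procurement with Quotas and Volume-Monotone Usage Prices: Order-Optimal Bounds in the Number of Reservation Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node with limited local capacity must decide online which cloud reservations to buy. We study this problem with any number of reservation options, each with its own upfront fee, period, bundle size, usage price and quota. The price list is fixed and *volume-monotone*: a larger bundle never has a higher usage price per virtual machine. This holds automatically if all bundles have the same size or all usage prices are equal. Let $L$ be the number of distinct values of $\lfloor\log_2\tau\rfloor$ among the reservation periods $\tau$. We give a deterministic $O(L)$-competitive algorithm and a randomized algorithm that is $O(\log(L+1))$-competitive against an oblivious adversary. The hidden constants do not depend on the number of options, the capacities, the prices or the demand. For every set of periods, both bounds are tight up to constant factors in the worst case over such price lists. Without volume monotonicity, $K$ options with one common period can force a ratio of $\Omega(\log K)$.

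**Index Terms:** Edge computing, resource procurement, parking permit problem, competitive analysis, online rounding.

## I. Introduction

An edge node serves its users with a limited number of local virtual machines (VMs) and rents more from public clouds. It can rent on demand, or it can pay an upfront fee for discounted usage over a fixed period. Reservations come in many forms, which differ in period, in size, and in how the price is split between the fee and the usage charge. A provider may also limit how many reservations a customer holds at once.

Dinh, Liang, Quek and Shin [1] introduced limited capacity into this procurement problem and asked how it interacts with the cloud's pricing options. They treated one edge node, one on-demand price and one reservation option. Their online algorithm has competitive ratio $\max\{6,2p/\lambda\}$, where $p$ and $\lambda$ are the amounts by which the on-demand and edge prices exceed the reserved usage price.

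With many options, capacity limits create a real obstacle. In the classical parking permit problem [3], one permit among those of similar duration suffices, up to a constant factor. Under quotas, a poor option becomes necessary once the good ones are exhausted. Under usage prices, an option with a high fee may be the best one for heavy use. One might therefore expect the competitive ratio to grow with the number $K$ of options.

This paper shows that it does not, provided that the price list is fixed and volume-monotone. The governing parameter is the number $L$ of *time scales*, that is, of distinct values $\lfloor\log_2\tau\rfloor$. For example, any collection of one-year and three-year contracts has $L\le2$. Our contributions are as follows.

- For volume-monotone lists, we give a deterministic $O(L)$-competitive algorithm (Proposition 1). The edge capacity, edge cost and on-demand price may change arbitrarily over time.
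- In the same setting, we give a randomized algorithm that is $O(\log(L+1))$-competitive against an oblivious adversary (Proposition 2). This is our main result. It combines a fractional algorithm whose ratio is independent of $K$ with an online rounding that loses only a constant factor.
- For every set of periods, we show that both orders are optimal in the worst case over volume-monotone lists (Proposition 3). We also show that, without volume monotonicity, no bound depending only on $L$ is possible (Proposition 4).

Our constants are large. In the model of [1], the bounds remove the dependence on $p/\lambda$, but they are numerically better only when $p/\lambda$ is large.

Section II reviews related work, and Section III sets up the model. Sections IV and V present the deterministic and randomized algorithms. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

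For one reservation option without capacity limits, Wang, Li and Liang [2] obtained the optimal ratios $2-\alpha$ and $e/(e-1+\alpha)$, where $\alpha$ is the usage discount. They noted that providers offer several periods and utilization levels, but analyzed one. The model of [1] adds a capacity-limited edge node to this setting.

Several periods appear in Meyerson's parking permit problem [3], which has unit demand, no usage prices and no quotas. Its deterministic and randomized ratios are $\Theta(K)$ and $\Theta(\log K)$. Coester and Turoczy [4] sharpened these to $K$ and $\ln K+\ln\ln K+O(1)$. Hu *et al.* [5] introduced bundles and obtained a deterministic $\Theta(K)$ ratio. De Lima *et al.* [6] reduced multi-unit demand with single-VM permits to unit demand. These models have neither quotas nor option-dependent usage prices. For general covering integer programs with upper bounds, Gupta and Nagarajan [7] obtained a ratio that is a product of the logarithms of the row and column sparsities. Neither sparsity is bounded in terms of $L$ here.

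We use several known tools. The multiplicative update follows [7], [8], and the knapsack-cover inequalities are from [9]. Handling item sizes through priority constraints follows [10], and digit-by-digit rounding goes back to [11]. Our repair rule adapts quasi-uniform sampling [12], [13] and its multicover version [14], which are offline methods. Hathcock *et al.* [15], building on a sampler of Bhore, Gupta and Kumar, gave an online version for a different covering problem, with loss $O(\log\log n)$. The new ingredients here are the purchase lists that eliminate $K$ and the analysis that gives constant loss online. Proposition 3 adapts Meyerson's lower bounds to prescribed periods.

## III. System Model and Problem Statement

Table I lists the main notation.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $d_t$, $\lambda_{t,i}$ | demand and pay-per-use prices in slot $t$ |
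| $\gamma_k,\tau_k,s_k,\theta_k,w_k$ | upfront fee, period, size, usage price and quota of option $k$ |
| $K$, $L$ | numbers of options and of time scales |
| $f_e$, $\rho_e$ | rounded fee and rounded fee per VM of item $e$ |
| $a_I$, $\bar a_I$ | current and final age of block $I$ |
| $W$ | total running time of the virtual clock |

### A. Edge's and On-Demand Resources

Time is slotted, and the horizon is finite but unknown. In slot $t$, the edge node learns an integer demand $d_t\ge0$ and finite prices $0\le\lambda_{t,1}\le\dots\le\lambda_{t,d_t}$. These are the prices of the $d_t$ cheapest VMs available without reservation. Each request occupies one VM for one slot.

For the system of [1], with $w$ local VMs, $\lambda_{t,i}$ is the edge processing cost when $i\le w$ and the on-demand price when $i>w$.

### B. Cloud's Reserved Resources

There are $K$ options, known in advance. A reservation of option $k$ costs $\gamma_k>0$ and provides $s_k$ VMs for $\tau_k$ consecutive slots, where $s_k$ and $\tau_k$ are positive integers. Each of these VMs costs $\theta_k\ge0$ per slot in which it is used. If $r_{k,t}$ reservations of option $k$ are made in slot $t$, we require
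$$n_{k,t}:=\sum_{i=t-\tau_k+1}^{t}r_{k,i}\le w_k,$$
where the quota $w_k$ is a positive integer or $\infty$.

**Definition 1.** The price list is *volume-monotone* if $s_k>s_j$ implies $\theta_k\le\theta_j$. The *scale* of option $k$ is $\lfloor\log_2\tau_k\rfloor$, and $L$ is the number of distinct scales.

We assume volume monotonicity everywhere except in Proposition 4. It places no restriction on fees, periods, quotas or pay-per-use prices.

### C. Problem Formulation and Competitive Ratio

After seeing the input of slot $t$, the edge node makes irrevocable reservations and assigns the requests to the $d_t$ cheapest available VMs. Its cost $c$ is the sum of its upfront and usage costs. We fix an offline optimum and write its cost as $c^*=F^*+U^*$, where $F^*$ is the upfront part.

**Definition 2.** An online algorithm is $\zeta$-*competitive* if $\mathbb E[c]\le\zeta c^*$ for every input fixed independently of its random choices.

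We express the usage cost through covering requirements. In slot $t$, let $0=z_0<\dots<z_J$ be the distinct values among $0$, the $\theta_k$ and the $\lambda_{t,i}$. For each $j<J$ and each integer $q$ with $1\le q\le|\{i:\lambda_{t,i}>z_j\}|$, create a *test* $(z_j,q)$ of weight $z_{j+1}-z_j$. A solution *passes* the test $(z,q)$ if, in that slot, it holds at least $q$ reserved VMs of usage price at most $z$.

**Lemma 1.** *The usage cost in a slot equals the total weight of its failed tests.*

*Proof.* Suppose $N$ reserved VMs have price at most $z_j$. The number of requests served at a price above $z_j$ is $(|\{i:\lambda_{t,i}>z_j\}|-N)^+$. This is also the number of failed tests with threshold $z_j$. Multiply by $z_{j+1}-z_j$ and sum over $j$. ∎

### D. Blocks and Items

For each scale $\ell$, partition time into *blocks* of $2^\ell$ consecutive slots. A block of scale $\ell$ contains $w_k$ *items* for each option $k$ of that scale. Such an item $e$ has size $s_e=s_k$ and usage price $\theta_e=\theta_k$. Its fee $f_e$ is $\gamma_k$ rounded up to a power of two, with negative exponents allowed.

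A block and its items are *active* during the slots of the block, so exactly $L$ blocks are active in each slot. For a set $A$ of items, $s(A)$ and $f(A)$ denote its total size and fee, and $A(z)=\{e\in A:\theta_e\le z\}$. The set passes $(z,q)$ if the active items of $A(z)$ have total size at least $q$.

**Lemma 2.**

*(i) An online algorithm that buys active items yields an online reservation algorithm that respects the quotas. Its upfront cost is at most the total fee of the bought items, and it passes every test that they pass.*

*(ii) Some finite set $S$ of items has $f(S)\le6F^*$ and passes every test that the optimum passes.*

*Proof.* (i) In each slot, reserve just enough to make $n_{k,t}$ at least the number of bought active items of option $k$. That number is at most $w_k$, so the quota holds. A reservation made in a block of its own scale lasts to the end of the block. Hence the reservations of option $k$ made in the block do not outnumber the items of that option bought there.

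(ii) In each block, take $\max_t n^*_{k,t}\le w_k$ items of option $k$, where $n^*$ refers to the optimum and $t$ ranges over the block. This is at most the number of optimal reservations of option $k$ that meet the block. Each reservation meets at most three blocks of its scale, and rounding at most doubles its fee. ∎

We fix this set $S$ and write $S_I$ for its part in block $I$.

Finally, rank all items by increasing usage price, then by decreasing size, and then by option, block and copy number. Denote this order by $\prec$. Volume monotonicity gives
$$e\prec e'\quad\Longrightarrow\quad\theta_e\le\theta_{e'}\ \text{ and }\ s_e\ge s_{e'}.\tag{1}$$

## IV. Deterministic Online Procurement Algorithm

### A. Algorithm Description

Let $\rho_e$ be $f_e/s_e$ rounded up to a power of two, so that
$$f_e\le\rho_es_e<2f_e.\tag{2}$$
For a block $I$, a threshold $z$ and a budget $B$, the *list* $\Lambda_I(z,B)$ consists of the items of $I$ with $\theta_e\le z$ and $f_e\le B$. It is sorted by increasing $\rho_e$, with ties broken by $\prec$.

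**Remark 1.** Suppose $e\prec e'$ lie in the same block and have the same fee. By (1), $\theta_e\le\theta_{e'}$ and $\rho_e\le\rho_{e'}$. Thus every list that contains $e'$ also contains $e$, in an earlier position.

Both of our algorithms process the tests of a slot one at a time, in any fixed order. For each test they run a virtual clock, for a duration of at most the test's weight. The *age* $a_I$ is the clock time accumulated so far while block $I$ was active. If $W$ is the total clock time, the final ages satisfy
$$\sum_I\bar a_I=LW.\tag{3}$$
Each item has a nondecreasing variable $x_e\in[0,1]$, initially zero. It is *complete* when $x_e=1$.

> **Algorithm 1: Deterministic procurement for a test $(z,q)$ of weight $\pi$**
>
> Run the clock until $\pi$ units have elapsed or $\sum_{e\text{ active},\,\theta_e\le z}s_ex_e\ge q$. While it runs, do the following in every active block $I$.
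>
> 1. When $a_I$ reaches a fee value occurring in $I$, set $x_e=1$ for the $\prec$-first item of $I$ with that fee. Call this item the *leader* of that fee.
> 2. Raise $x_e$ at rate $1/f_e$ for the first incomplete item $e$ of $\Lambda_I(z,a_I)$, if there is one.
> 3. Buy each item as soon as its variable is positive.

### B. Performance Guarantee

Call a moment of clock time *productive* if $S$ passes the current test and every active block has $a_I\ge f(S_I)$. The next two lemmas serve both algorithms.

**Lemma 3.** *The unproductive clock time is at most $U^*+f(S)$.*

*Proof.* By Lemmas 1 and 2, the tests failed by $S$ have total weight at most $U^*$. Block $I$ is active with $a_I<f(S_I)$ for at most $f(S_I)$ units of clock time. ∎

If $B\ge f(S_I)$, then $\Lambda_I(z,B)$ contains $S_I(z)$. Let $G_I(z,B)$ be the shortest initial segment of this list with size at least $s(S_I(z))$, and put
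$$\Gamma_I(B)=\bigcup_{z\ge0}G_I(z,B).$$
The fee of this union does not depend on the number of thresholds.

**Lemma 4.** *If $B\ge f(S_I)$, then $f(\Gamma_I(B))\le4f(S_I)+2B$.*

*Proof.* Call an item *inner* if it belongs to some $G_I(z,B)$ without being its last item. Let $\sigma(\rho)$ be the total size of the items $e\in S_I$ with $\rho_e\ge\rho$.

Let $e$ be inner for the threshold $z$, and let $P$ be the initial segment of $\Lambda_I(z,B)$ ending with $e$. Then $s(P)<s(S_I(z))$. Moreover, $P$ contains every item of $S_I(z)$ whose $\rho$-value is below $\rho_e$. Hence the items of $P$ with $\rho$-value $\rho_e$ have total size less than $\sigma(\rho_e)$. By (1), they include all inner items $e'\preceq e$ with $\rho_{e'}=\rho_e$.

This holds for every inner $e$, so the inner items with a given value $\rho$ have total size at most $\sigma(\rho)$. Summing over powers of two and using (2), the total fee of the inner items is at most
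$$\sum_\rho\rho\,\sigma(\rho)\le\sum_{e\in S_I}2\rho_es_e\le4f(S_I).$$

If $e\prec e'$ in $\Gamma_I(B)$ have the same fee, then $e$ is inner by Remark 1. The remaining items therefore have distinct fees. These are powers of two not exceeding $B$, so they sum to at most $2B$. ∎

**Proposition 1.** *For every volume-monotone price list with $L$ scales, Algorithm 1 is $90(5L+1)$-competitive.*

*Proof.* We first bound the cost in terms of $W$. If the bought items fail a test, the clock ran for the test's full weight. So the usage cost is at most $W$.

In block $I$, the leaders cost at most $2\bar a_I$, and the other complete items cost at most $\bar a_I$. By Remark 1, at most one item of each fee has $0<x_e<1$, so these items cost at most $2\bar a_I$. By (3) and Lemma 2,
$$c\le(5L+1)W.\tag{4}$$

Now consider a productive moment. The stopping condition is false while $S$ passes the test. So in some active block $I$, the complete items of price at most $z$ have total size less than $s(S_I(z))$. The list $\Lambda_I(z,a_I)$ thus has an incomplete item. Let $e$ be the first one, which is being raised, and let $P$ be the set of its predecessors. Then
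$$s(P)<s(S_I(z)).\tag{5}$$

We claim that $f_e\le2f(S_I)$. We may assume $f_e>f(S_I)$. The leader $e_0$ of fee $f_e$ is complete, so $e_0\prec e$. By Remark 1, $e_0\in P$, and its fee shows that $e_0\notin S_I$. From (5) and (1),
$$s(S_I(z)\setminus P)>s(P\setminus S_I(z))\ge s_{e_0}\ge s_e.$$
Every item of $S_I(z)\setminus P$ has $\rho$-value at least $\rho_e$. By (2), $f(S_I)>\rho_es_e/2\ge f_e/2$, which proves the claim.

Lowering the budget only removes predecessors. If $f_e\le f(S_I)$, then (5) gives $e\in\Gamma_I(f(S_I))$. Otherwise, since fees are powers of two, $\Lambda_I(z,2f(S_I))=\Lambda_I(z,f_e)$. As $f_e\le a_I$, (5) then gives $e\in\Gamma_I(2f(S_I))$.

By Lemma 4, these two sets have total fee at most $14f(S_I)$. An item $e$ is raised for at most $f_e$ units of time, so the productive time is at most $14f(S)$. Lemma 3 now gives $W\le U^*+15f(S)\le90c^*$, and (4) completes the proof. ∎

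## V. Randomized Online Procurement Algorithm

### A. Algorithm Description

The algorithm has a deterministic fractional stage and a randomized rounding stage. The first stage never sees the outcome of the second.

**Fractional stage.** Put $h=L+10$ and $\delta=1/(Lh)$. The *window* of block $I$ consists of the $h$ largest powers of two not exceeding $2a_I$. It is empty if $a_I=0$. Its members serve as guesses for the unknown value $f(S_I)$.

For the current test $(z,q)$, let $D$ be $q$ minus the total size of the complete active items of price at most $z$. Let $E$ be the set of incomplete active items of price at most $z$. The test is *covered* if
$$D\le0\qquad\text{or}\qquad\sum_{e\in E}\min\{s_e,D\}\,x_e\ge2D.\tag{6}$$

> **Algorithm 2: Randomized procurement for a test $(z,q)$ of weight $\pi$**
>
> Run the clock until $\pi$ units have elapsed or the test is covered. While it runs, do the following.
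>
> 1. For each active block $I$ and each $B$ in its window, scan the incomplete items of $\Lambda_I(z,B)$ in order, until their total size reaches $D$ or the list ends. Let $C_I(B)$ be the set scanned.
> 2. For every $e$ in the union of the sets $C_I(B)$, raise $x_e$ at rate
> $$\frac{\min\{s_e,D\}}{D}\cdot\frac{x_e+\delta}{f_e}.$$
>
> When the clock stops, call Algorithm 3.

The sets $C_I(B)$ change only when an item completes or a window shifts, and budgets below the smallest fee give empty lists. Each test therefore involves finitely many changes.

**Rounding stage.** Call an active item *heavy* if $x_e\ge1/100$ and *light* if $0<x_e<1/100$. Put $y_e=100x_e$ for light items and $y_e=0$ for all other items.

Each item draws, once, an independent uniform number $\omega_e\in[0,1)$. For $m\ge0$, let $\omega_e^{(m)}$ be the fractional part of $2^m\omega_e$, and define
$$y_e^{(m)}=2^{-m}\big\lfloor2^my_e+\omega_e^{(m)}\big\rfloor.$$
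This value lies in $[0,1]$, is nondecreasing in $y_e$, has mean $y_e$, and is within $2^{-m}$ of $y_e$. We write $x(P)$ and $y^{(m)}(P)$ for sums over a set $P$. Set
$$b_m=96-95(4/5)^m,$$
so that $1=b_0<b_1<\dots<96$.

> **Algorithm 3: Online rounding**
>
> 1. Buy every heavy item and every item with $y_e^{(0)}=1$.
> 2. For every power of two $\varphi$ and all integers $m,j\ge1$, let $Q$ be the sequence, in the order $\prec$, of the items with $f_e\ge\varphi$ and $y_e^{(m)}>0$. If $y^{(m)}(Q)\ge b_mj$, do the following.
>    - Let $Q'$ be the shortest initial segment of $Q$ with $y^{(m)}(Q')\ge b_mj$.
>    - If $y^{(m-1)}(Q')<b_{m-1}j$, raise the *alarm* $(\varphi,m,j)$ and buy the first $j$ items of fee exactly $\varphi$ in $Q$, or all of them if there are fewer.
>
> No item is paid for twice.

Only finitely many triples matter. With $N$ light items, an alarm needs $j\le N$ and $N2^{-m}>b_m-b_{m-1}$, and it buys nothing unless $\varphi$ is a fee value.

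### B. Performance Guarantee

Let $\bar x_e$ be the final value of $x_e$.

**Lemma 5.** *The fractional stage satisfies $\sum_ef_e\bar x_e\le4W$ and $W\le204\ln(L+5)\,c^*$.*

*Proof.* There are at most $Lh$ sets $C_I(B)$, and each satisfies $\sum_{e\in C_I(B)}\min\{s_e,D\}<2D$. Since (6) is false while the clock runs, $\sum_ef_ex_e$ grows at rate at most $2+2\delta Lh=4$. This proves the first bound.

At a productive moment, consider an active block with $S_I\ne\emptyset$. The largest budget in its window exceeds $a_I\ge f(S_I)$. Let $B_I$ be the smallest budget in the window with $B_I\ge f(S_I)$. Let $\Gamma$ be the union of the sets $\Gamma_I(B_I)$ over all productive moments and all such blocks.

There are two possibilities for $B_I$.

- It is the unique power of two in $[f(S_I),2f(S_I))$. Then Lemma 4 gives $f(\Gamma_I(B_I))\le8f(S_I)$.
- It is the smallest member of the window. Then $B_I\le4\bar a_I/2^h$, and Lemma 4 gives $f(\Gamma_I(B_I))\le6B_I$.

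Summing over powers of two and over blocks, and using (3),
$$f(\Gamma)\le8f(S)+48LW/2^h.\tag{7}$$

Consider the nondecreasing potential
$$\Phi=\sum_{e\in\Gamma}f_e\ln(1+x_e/\delta).$$
Its rate of growth is the sum of $\min\{s_e,D\}/D$ over the raised items of $\Gamma$. We show that this rate is at least one at productive moments.

Let $H_I$ be the set of complete items of the active block $I$, and put $g_I=(s(S_I(z))-s(H_I(z)))^+$. Since $S$ passes the test, $\sum_Ig_I\ge D$.

Suppose $g_I>0$. Then $G_I(z,B_I)\setminus H_I$ has size at least $g_I$. This set and $C_I(B_I)$ are initial segments of the same sequence, so one contains the other. If $C_I(B_I)$ is strictly shorter, its size is at least $D$. In either case their intersection has size at least $\min\{g_I,D\}$, and it consists of raised items of $\Gamma$. Truncating each size at $D$ preserves this lower bound. The rate of $\Phi$ is therefore at least $\sum_I\min\{g_I,D\}/D\ge1$.

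Finally, $0\le\Phi\le f(\Gamma)\ln(1+Lh)\le2\ln(L+5)f(\Gamma)$. By Lemma 3 and (7),
$$W\le U^*+\big(1+16\ln(L+5)\big)f(S)+\frac{96L\ln(L+5)}{2^{L+10}}\,W.$$
The last coefficient is below $1/2$, because $\ln(L+5)\le2L$ and $L^2\le2^{L+1}$. Hence
$$W\le2U^*+34\ln(L+5)f(S)\le204\ln(L+5)\,c^*.\qquad∎$$

A *prefix* is an initial segment of the active items in the order $\prec$. The next lemma holds for every outcome of the random choices.

**Lemma 6.** *After each call of Algorithm 3, every prefix $P$ contains at least $\lfloor x(P)\rfloor$ bought items.*

*Proof.* Let $P_\varphi$ be the set of light items of $P$ with fee at least $\varphi$. We prove that, for all powers of two $\varphi$ and all integers $m,j\ge0$,
$$y^{(m)}(P_\varphi)\ge b_mj\quad\Longrightarrow\quad P_\varphi\text{ contains at least }j\text{ bought items}.\tag{8}$$

We use induction on $m$. For $m=0$, (8) follows from step 1. For $m\ge1$, we use downward induction on $\varphi$, starting above the largest fee, where (8) is trivial.

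Assume the hypothesis of (8) with $j\ge1$. Then the segment $Q'$ for $(\varphi,m,j)$ exists and lies in $P_\varphi$. If there is no alarm, then $y^{(m-1)}(P_\varphi)\ge b_{m-1}j$, and (8) for $m-1$ applies.

Suppose there is an alarm. Let $i$ be the number of items of $P\cap Q$ with fee exactly $\varphi$. They are the first $i$ such items in $Q$, so at least $\min\{i,j\}$ of them are bought. This suffices if $i\ge j$. Otherwise,
$$y^{(m)}(P_{2\varphi})\ge b_mj-i\ge b_m(j-i),$$
and (8) for $2\varphi$ supplies $j-i$ further bought items. This proves (8).

Now take $\varphi$ to be the smallest fee and $j=\lfloor x(P_\varphi)\rfloor$. As $m\to\infty$, $y^{(m)}(P_\varphi)$ tends to $100x(P_\varphi)\ge100j$. Since $b_m<96$, (8) gives $j$ bought light items. Each heavy item is also bought, and it contributes at most one to $x(P)$. The lemma follows. ∎

To bound the cost, we let every change in an item's rounded value pay for all alarms at fees up to that item's fee. At level $m$, the expected number of changes grows like $2^m$, but the probability of an alarm falls faster.

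**Lemma 7.** *The expected total fee of the items bought by Algorithm 3 is at most $200\sum_ef_e\bar x_e$.*

*Proof.* Step 1 can buy $e$ only if $\omega_e\ge1-100\bar x_e$. Its expected cost over all calls is thus at most $100\sum_ef_e\bar x_e$.

For step 2, fix $m\ge1$ and condition on all the numbers $\omega_e^{(m)}$. The fractional stage is deterministic, so this fixes the vector $y^{(m)}$ at every call. The $m$-th binary digits $\xi_e$ of the numbers $\omega_e$ remain independent and uniform. Since $\omega_e^{(m-1)}=(\xi_e+\omega_e^{(m)})/2$,
$$2^{m-1}y_e^{(m-1)}=\Big\lfloor\frac{2^my_e^{(m)}+\xi_e}{2}\Big\rfloor.\tag{9}$$
Thus $y_e^{(m-1)}-y_e^{(m)}$ is zero if $2^my_e^{(m)}$ is even, and it is $(2\xi_e-1)2^{-m}$ otherwise.

*Probability of one alarm.* Fix a call and a triple $(\varphi,m,j)$ for which $Q'$ exists. Put $\mu=y^{(m)}(Q')\ge b_mj$ and $\Delta_m=b_m-b_{m-1}=19(4/5)^{m-1}$. The segment $Q'$ has at most $2^m\mu$ items. An alarm requires its mass to drop by more than $\mu-b_{m-1}j\ge\mu\Delta_m/b_m$.

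By Hoeffding's inequality [16], a sum of at most $n$ independent uniform signs is below $-u$ with probability at most $\exp(-u^2/(2n))$. We take $n=2^m\mu$ and $u=2^m\mu\Delta_m/b_m$. Then
$$\frac{u^2}{2n}\ge j\,\frac{2^{m-1}\Delta_m^2}{b_m}\ge j\,\frac{361}{96}\Big(\frac{32}{25}\Big)^{m-1}\ge3.76j\big(1+0.28(m-1)\big)\ge j(m+2.7).$$
So the conditional probability of the alarm is at most $\exp(-j(m+2.7))$, and it costs at most $j\varphi$.

*Number of opportunities.* Suppose that, between two consecutive calls, no item with $f_e\ge\varphi$ changes its value $y_e^{(m)}$. By (9), both the status of the alarm $(\varphi,m,j)$ and the items it names stay the same. It then buys nothing new.

The value $y_e^{(m)}$ starts at zero, rises in steps of at least $2^{-m}$, and returns to zero at most once, when $e$ becomes heavy or its block ends. It therefore changes at most $2^{m+1}\max y_e^{(m)}$ times, where the maximum is over calls. This number is fixed by our conditioning, and its expectation is at most $2^{m+1}\cdot100\bar x_e$.

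*Summation.* A change at $e$ concerns only the values $\varphi\le f_e$, which sum to $2f_e$. The expected cost of step 2 is thus at most
$$400\Big(\sum_ef_e\bar x_e\Big)\sum_{m\ge1}2^m\sum_{j\ge1}j\exp(-j(m+2.7)).$$
The inner sum is at most $1.06\exp(-m-2.7)$. Also $\sum_{m\ge1}2^m\exp(-m)<2.8$ and $\exp(-2.7)<0.07$. The double sum is therefore below $1/4$, and the lemma follows. ∎

Combining the three lemmas gives the main result.

**Proposition 2.** *For every volume-monotone price list with $L$ scales, Algorithm 2 is $O(\log(L+1))$-competitive against an oblivious adversary. Explicitly, $\mathbb E[c]\le2\cdot10^5\ln(L+5)\,c^*$.*

*Proof.* We first show that a test which is covered when the clock stops is passed after rounding. All complete items are bought, which settles the case $D\le0$.

Suppose $D\ge1$. By (1), for each $u\in\{1,\dots,D\}$, the active items with $\theta_e\le z$ and $s_e\ge u$ form a prefix $P_u$. Removing its complete items lowers its $x$-mass and its number of bought items by the same integer. By Lemma 6, $P_u\cap E$ contains at least $x(P_u\cap E)-1$ bought items. Summing over $u$ and using (6),
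$$\sum_{e\in E\text{ bought}}\min\{s_e,D\}\ge\sum_{e\in E}\min\{s_e,D\}\,x_e-D\ge D.$$
So the test is passed.

A failed test has therefore run the clock for its full weight, and the usage cost is at most $W$. By Lemmas 2, 5 and 7,
$$\mathbb E[c]\le W+200\cdot4W\le801\cdot204\ln(L+5)\,c^*.\qquad∎$$

## VI. Lower Bounds

For randomized algorithms we use Yao's principle. If, on some finite input distribution with $\mathbb E[c^*]>0$, every deterministic algorithm has expected cost at least $\zeta\,\mathbb E[c^*]$, then no randomized algorithm has a ratio below $\zeta$.

### A. Impact of the Reservation Periods

**Proposition 3.** *Let $\mathcal P$ be any finite set of periods with $L$ scales. There are price lists with periods in $\mathcal P$, unit sizes, zero reserved usage prices and no quotas on which, respectively,*

*(i) every deterministic algorithm has ratio at least $\frac15\lfloor(L-1)/4\rfloor$;*

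*(ii) every randomized algorithm has ratio at least $\frac18\lfloor\log_4L\rfloor$.*

*Hence, in the worst case over volume-monotone lists with periods in $\mathcal P$, the optimal ratios are $\Theta(L)$ and $\Theta(\log(L+1))$.*

*Proof.* We may assume that the claimed bound is positive. Let $r,n\ge1$ satisfy $1+(r+1)n\le L$. For $i=1,\dots,n$, choose $\tau_i\in\mathcal P$ in the $(1+(r+1)i)$-th smallest scale, and give option $i$ the fee $2^i$. With $\tau_0=1$, we have $\tau_i\ge2^r\tau_{i-1}$. The pay-per-use price is always one.

Build a tree of time intervals with its root at level $n$. A level-$i$ node has length $\tau_i$. For $i\ge1$, it contains $M=2^{r-1}$ children, separated by gaps of $\tau_{i-1}$ slots. Demand is zero or one and occurs only at leaves. A node is *live* if it contains a demand.

We may assume that the algorithm reserves only in slots with demand, since postponing a reservation to the next such slot costs nothing. A reservation of option $i$ then covers exactly the remaining leaves of the current level-$i$ node.

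(i) Take $r=3$ and $n=\lfloor(L-1)/4\rfloor$. Place a demand at each leaf that no earlier reservation covers. Let $N_i$ be the number of live level-$i$ nodes, and let $R_i$ be the number of reservations of options $i,\dots,n$.

If none of these $R_i$ reservations is made in a live level-$i$ node, then the first leaf of each of its four children receives a demand. Hence $N_{i-1}\ge4(N_i-R_i)$. With $Z_i=2^iN_i$, this reads
$$2Z_i\le Z_{i-1}+2^{i+1}R_i.$$
We have $Z_0\le c$ and $\sum_{i=1}^n2^{i+1}R_i\le4c$. Summing gives $\sum_{i=1}^nZ_i\le5c$. Reserving every live level-$i$ node shows that $c^*\le Z_i$ for each $i$. So $c\ge nc^*/5$.

(ii) Take $r=\lfloor\log_4L\rfloor$ and $n=M=2^{r-1}$, so that $1+(r+1)n\le4^r\le L$. The root is live. Each live internal node independently makes its first $N$ children live, where $\Pr[N\ge j]=2^{1-j}$ for $1\le j\le M$. The expected number of demands is $2^n(1-2^{-n})^n\ge2^{n-1}$.

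Condition on the history up to a demand. Its leaf and each of its ancestors have, in expectation, at most one later live sibling. A live level-$j$ node has at most $2^j$ expected demands. A reservation of option $i$ therefore covers at most $1+\sum_{j<i}2^j=2^i$ demands in expectation, which equals its fee. Hence $\mathbb E[c]\ge2^{n-1}$.

Let $2^iu_i$ be the expected optimal cost of a live level-$i$ node, so that $u_0=1$. An offline solution can reserve a whole node or serve its children separately. Since $\mathbb E[N]\le2$,
$$u_{i+1}\le\mathbb E\min\{1,Nu_i/2\}\le u_i-\mathbb E\big[(Nu_i/2-1)^+\big].$$
Now $\Pr[N\ge r]=1/n$, so $u_i\ge4/r$ implies $u_{i+1}\le u_i-1/n$. The sequence is nonincreasing, and thus $u_n<4/r$. Therefore $\mathbb E[c^*]<2^{n+2}/r$, and the ratio is at least $r/8$.

The last assertion follows from Propositions 1 and 2, since every competitive ratio is at least one. ∎

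### B. Impact of Volume Monotonicity

**Proposition 4.** *For every $K=2^r$ with $r\ge1$, there is a price list with $K$ options and one common period, not volume-monotone, on which every randomized algorithm has ratio at least $(r+1)/4$. The inputs use time-varying pay-per-use prices.*

*Proof.* Put $\beta=2(r+1)$ and $\theta_k=3^{-K}\beta^{k-K-1}$ for $1\le k\le K+1$. Option $k\le K$ has fee one, quota one, size $3^k$ and usage price $\theta_k$. The common period exceeds the length of every input below.

Let $J_0=\{1,\dots,K\}$, and let $J_{m+1}$ be the lower or upper half of $J_m$, chosen uniformly at random. The input has phases $m=0,\dots,r$. If $J_m=\{i,\dots,j\}$, then phase $m$ has demand $3^i$, and all its pay-per-use prices equal $\theta_{j+1}$. It lasts $2/(3^i\theta_{j+1})$ slots, which is an integer.

Reserving the single option in $J_r$ at the start leaves a usage cost of at most $2/\beta$ per phase. Hence $c^*\le2$.

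Suppose the algorithm holds no option of $J_m$ throughout phase $m$. The options below $i$ supply fewer than $3^i/2$ VMs, and every other available VM costs at least $\theta_{j+1}$. The usage cost of that phase is then at least one.

A reservation made in phase $m$ belongs to $J_{m'}$, for $m'\ge m$, with conditional probability at most $2^{m-m'}$. So it avoids this charge in at most two phases in expectation. It follows that $r+1\le2\,\mathbb E[c]$, which proves the bound. ∎

## VII. Conclusion

We studied online procurement for an edge node facing many capacity-limited reservation options. For fixed, volume-monotone price lists with $L$ time scales, the optimal worst-case ratio is $\Theta(L)$ for deterministic algorithms and $\Theta(\log(L+1))$ for randomized algorithms against an oblivious adversary. Edge capacity, quotas, usage prices and the number of options change this worst case by at most a constant factor. If larger bundles may have higher usage prices, the ratio can grow with the number of options even for a single period. The sharp constants, and the optimal ratio for arbitrary price lists, are not determined here.
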